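# NEAR-MINIMAX POTENTIAL LEARNING FOR DISCOUNTED OPTIMISERS IN TIME-LIMITED TABULAR TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding $\Phi(s')-\Phi(s)$ to the rewards (PBRS$_1$) directs a learner with discount $\gamma<1$ to the undiscounted optimum, provided the potential $\Phi$ is the optimal value function. We determine, up to logarithms, what it costs to start without such a potential. A designer who knows $\gamma$ but not the dynamics chooses a potential before each of $K$ episodes. The learner responds optimally for its shaped discounted return, and the designer sees only states and rewards. The task has $S$ states, which carry a step counter of at most $H$, and its rewards obey known bounds that sum to 1 along an episode. With $\ell=\min\{H,1/(1-\gamma)\}$, we give a rule whose expected undiscounted regret is

$$\tilde O\big((1-\gamma)\min\{\ell K,\sqrt{S\ell K}\}\big).$$

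The bound holds for every $K$, has no lower-order term, and does not depend on the number of actions. For $S\ge2H$, no additive shaping improves on it in the worst case by more than logarithmic factors. The potential is the risk-averse value of a fictitious Markov chain, which is maintained by online convex optimisation. At $\gamma=0$ the result contains, in expectation, the burn-in-free minimax regret bound of ordinary finite-horizon reinforcement learning.

## 1 INTRODUCTION

A training discount makes a learner impatient. Given one route that pays a little now and another that pays more later, the learner may prefer the first, although the task is scored by total reward. More training does not help, because the learner is solving its own problem correctly.

Reward shaping is the usual way to intervene. For a potential $\Phi$ on states, its two forms are

$$\tilde r=r+\gamma\Phi(s')-\Phi(s)\quad(\text{PBRS}),\qquad \tilde r=r+\Phi(s')-\Phi(s)\quad(\text{PBRS}_1).$$

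PBRS leaves the discounted optimum in place (Ng et al., 1999), so it cannot correct the choice of route. PBRS$_1$ can. Anonymous (2026, Thms. 2 and 3) show that it yields the undiscounted optimum at every $\gamma$ when $\Phi$ is the optimal undiscounted value $V_1^*$, and that a uniform error $\varepsilon$ in $\Phi$ costs at most $2\varepsilon$ per step. They also name the difficulty: $V_1^*$ is unknown, the distance to it cannot be observed, and a wrong potential forfeits the guarantee.

In this paper, we ask what the repair costs when no good potential is supplied. We keep the idealisation of those theorems, a learner that solves the shaped discounted problem, and let a designer revise the potential after watching each episode.

This is not an ordinary estimation problem. The designer takes no actions and can explore only by making states attractive. Each revision may change the learner's behaviour, so old samples describe actions that it may never use again. The learner's choices also do not reveal what is needed: two tasks that differ by a PBRS term produce the same choices and can have different undiscounted optima.

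Nevertheless, the cost has a simple form in time-limited tabular tasks with known reward bounds. When the time limit exceeds the effective horizon $1/(1-\gamma)$, the minimax regret is, up to logarithms,

$$\min\{K,\sqrt{(1-\gamma)SK}\}.$$

This is the regret of a bandit with $(1-\gamma)S$ arms. Neither the number of actions nor the episode length appears.

**Contributions.** All results concern the Setup of §3, and the lower bounds assume $S\ge2H$. First, we give a rule for learning the potential and bound its expected regret at every known $\gamma<1$ and every $K$. An inexact learner adds only its own reported error (Theorem 1). Second, we prove a lower bound that matches up to logarithms for all additive shaping, while PBRS has linear regret (Theorem 2). Third, for long enough episodes and a learner with a small tolerance, even replacing the rewards by arbitrary bounded payments gains only logarithmic factors (Theorem 3). Fourth, when the agent picks its next state from a displayed menu, the assumption on the learner holds automatically at $\gamma=0$, and the rule is a complete learning algorithm (Corollary 1).

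## 2 Related work

**Shaping with a given potential.** Ng (2003), Cheng et al. (2021) and Anonymous (2026) bound the loss of a short training horizon by the error of a supplied value estimate. Li et al. (2026) show that a fixed imperfect process reward leaves a bias that more training does not remove. Time-varying and bootstrapped potentials have been studied in the invariant form (Devlin & Kudenko, 2012; Adamczyk et al., 2025), where the target remains the discounted optimum.

**Iterating short-horizon solutions.** Efroni et al. (2018) reach a long-horizon optimum by repeatedly solving a shaped problem with a smaller discount. We borrow their reading of that problem as a lookahead of geometric length. Real-time dynamic programming and its lookahead version update values along trajectories (Barto et al., 1995; Efroni et al., 2020). These analyses use backed-up values computed from a model. Our designer sees one sampled episode.

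**Steering another agent.** Principal–agent work lets a designer pay an agent whose rewards differ from the designer's (Zhang & Parkes, 2008; Ben-Porat et al., 2024; Wu et al., 2024). Here the two differ only in patience, and the shaping terms of an episode sum to zero. Retiming rewards for an impatient manager is classical in accounting, where the time pattern of the rewards is known (Reichelstein, 1997).

**Tabular regret.** For $S_0$ states, $A$ actions, $H$ steps and rewards in $[0,1]$, the minimax regret is of order $\sqrt{H^3S_0AK}$ up to logarithms. Azar et al. (2017) reached this type of bound for large $K$, and Zhang et al. (2024) removed the burn-in. Both pool the samples of each state–action pair, which our designer cannot do. V-learning (Jin et al., 2021) keeps state values only, at the price of further polynomial factors in $H$.

**Tools.** We use online optimisation over occupancy measures (Zimin & Neu, 2013), a logarithmic barrier (Wei & Luo, 2018), an estimate of doubly robust form (Dudík et al., 2011) and exponential utility (Howard & Matheson, 1972). Our regulariser lifts the entropy to a cone in the way Nesterov & Nemirovskii (1994) lift a barrier. The lower bounds end with the bandit argument of Auer et al. (2002).

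To our knowledge, two things are new. *The rate:* we know of no earlier minimax analysis of learning a potential for a discounted learner. *The rule:* it uses no empirical transition model, confidence set or exploration bonus, and its main inequality holds on every trajectory.

## 3 Theoretical analysis of learned potentials

**Setup.** A task has a start state $s_0$, an end state $\bot$, and a set $\mathcal S$ of $S$ intermediate states. Each intermediate state carries a counter $t\in\{1,\dots,H\}$, where $H\le S$, and can be visited only at time $t$. An episode $s_0,r_0,s_1,\dots,s_T=\bot$ therefore has $T\le H+1$ transitions. Action sets are finite and of any size. The reward and the next state are drawn from a law that depends on the state and the action.

The designer knows $\gamma\in[0,1)$, $K$, the states, their counters, and an *envelope* $m$. This is a function with values in $[0,1]$, with $m(s_0)=1$ and $m(\bot)=0$, such that

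$$|r|\le m(s)-m(s')\quad\text{on every transition } s\to s'.$$

A sparse task with one final reward in $[-1,1]$ has $m=1$ on $\mathcal S$. A dense task with $|r|\le1/(H+1)$ has $m=1-t/(H+1)$.

Before episode $k$ the designer chooses a potential $\Phi_k$, with $\Phi_k(s_0)=\Phi_k(\bot)=0$. The learner plays one episode under PBRS$_1$, and the designer sees its states and rewards.

**Notation.** We write

$$\beta=1-\gamma,\qquad \ell=\min\{H,1/\beta\},\qquad L=\ln(6SK),$$

so that $\beta\ell=\min\{1,\beta H\}$. Within an episode we drop the index $k$. The return is $R=\sum_t r_t$, and the shaped discounted return from step $t$ is $G_t=\sum_{j\ge0}\gamma^j\tilde r_{t+j}$. The shaped discounted value of a policy $\pi$ is $\tilde V^\pi_\gamma$, and the optimal one is $\tilde V^*_\gamma$. The regret is

$$\mathrm{Reg}=K\,V_1^*(s_0)-\mathbb E\sum_{k=1}^K R^{(k)}.$$

**Definition 1 (Learner with slack).** At each step $t<T$ of each episode, the learner satisfies

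$$\mathbb E\,[\,G_t+\xi_t\mid\text{the past up to the arrival at }s_t\,]\ \ge\ \tilde V^*_\gamma(s_t),\tag{1}$$

where the *slacks* $\xi_t\in[0,2]$ are known to the designer by the end of the episode. Its total slack is

$$\Xi=\mathbb E\sum_{k=1}^K\Big(\xi_0+2\beta\sum_{t=1}^{T-1}\xi_t\Big).$$

An *exact* learner plays any optimal policy of the shaped problem and has $\Xi=0$. A learner that is $\xi$-optimal at every state, for a known $\xi\le 2$, has $\Xi\le(1+2\beta H)\xi K$.

**Overview.** We first define the rule. Theorem 1 bounds its regret, and Theorems 2 and 3 show that it is nearly optimal. Proofs are in Appendix A.

**The fictitious chain.** A *jump* from $s\in\mathcal S$ is a pair $o=(s',u)$. Here $u\in\{-1,1\}$, and $s'$ is either $\bot$ or a state with a larger counter and $m(s')\le m(s)$. The jump pays $p(s,o)=u\,(m(s)-m(s'))$. Jumps need not be possible in the task, and each state has at most $2S$ of them.

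A *flow* gives every jump a weight $x(s,o)\ge0$. Its *mass* at $s$ is $\mu(s)=\sum_o x(s,o)$. Its *kernel* is $\theta(o|s)=x(s,o)/\mu(s)$. Its *injection* $\iota(s)$ is $\mu(s)$ minus the weight of the jumps into $s$. Let $\mathcal P$ be the polytope of flows with

$$\iota\ge0,\qquad\sum_s\iota(s)\le1,\qquad\sum_{s\text{ with counter }t}\mu(s)\le\beta\quad\text{for every }t.$$

The kernel defines a Markov chain that ends at $\bot$. We write $Z$ for its total payoff and $\mathbb E^x_s$ for the expectation when it starts at $s$. With $\mathcal H$ the Shannon entropy, the regulariser is

$$\Psi(x)=-\sum_{s\in\mathcal S}\Big[9L^2\ln\mu(s)+\mathcal H\big(\theta(\cdot|s)\big)\Big],$$

and $\Psi=+\infty$ if some mass vanishes. The entropies are not weighted by the masses. Lemma 3 shows that $\Psi$ is convex all the same.

**The rule.** Set $\lambda=\min\{1/4,\ 4\sqrt{SL^3/(\ell K)}\}$ and $\eta=\lambda/(8\beta)$. For $k=1,\dots,K$:

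1. Let $x_k$ maximise $\sum_{j<k}f_j(x)-\Psi(x)/\eta$ over $\mathcal P$. Write $\mu_k$ and $\theta_k$ for its mass and kernel.
2. Shape with $\Phi_k(s)=-\frac1\lambda\ln\mathbb E^{x_k}_s e^{-\lambda Z}$.
3. After the episode, set $D_k(s,o)=p(s,o)+\Phi_k(s')-\Phi_k(s)$ and $w_t=1+\lambda\big(\sum_{i<t}r_i+\Phi_k(s_t)\big)$, and define the linear function

$$f_k(x)=\langle x,D_k\rangle+\beta\sum_{t=1}^{T-1}\frac{w_t}{\mu_k(s_t)}\sum_o x(s_t,o)\big[G_t+\xi_t-D_k(s_t,o)\big].\tag{2}$$

Step 1 is a convex program in at most $2S^2$ variables. Step 2 is one backward pass.

**Theorem 1 (Learning the potential).** *For every task of the Setup, every $\gamma\in[0,1)$, every $K\ge1$ and every learner satisfying (1), the rule achieves*

$$\mathrm{Reg}\ \le\ (1-\gamma)\,\min\big\{4\ell K,\ 64\sqrt{S\ell K L^3}\big\}+\Xi.$$

In words: the undiscounted regret is at most the learner's slack on its own discounted problem, plus a price for impatience. No potential has to be close to $V_1^*$. For an exact learner, $\tilde O(1+\beta^2\ell S/\varepsilon^2)$ episodes bring the expected loss per episode down to $\varepsilon$.

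**Remark 1 (How the rule works).** Informally, the flow says where the learner should go, and the potential is a price that draws it there. By (2), an unvisited state has its kernel pushed towards better jumps, which raises its potential. A state visited more often than its mass warrants is pushed the other way. The observed $G_t$ then moves the mass itself. Two small corrections remove the episode length from the bound. Risk aversion in Step 2 pays for the variance of the fictitious chain, and the weights $w_t$ pay for that of the real episode.

**No other shaping does much better.** The next two results allow the designer to randomise and to see the actions and the learner's whole policy as well.

**Theorem 2 (Additive shaping).** *Let $S\ge2H$. There is a family of tasks with common states and envelope, and an exact learner, with the following property. Every designer that adds an arbitrary term $F_k(s,a,s')$ to the rewards of episode $k$ has, on some task of the family,*

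$$\mathrm{Reg}\ \ge\ \tfrac1{400}(1-\gamma)\min\big\{\ell K,\sqrt{S\ell K}\big\}.$$

*If every $F_k$ is a PBRS term, there is a task with $\mathrm{Reg}\ge\frac1{32}(1-\gamma)\ell K$.*

A designer who may also rescale rewards could pay $\gamma^{-t}r_t$ and have no regret. That requires exponentially large payments or an exponentially precise learner. Without these, the cost returns.

**Theorem 3 (Arbitrary bounded payments).** *Let $0<\xi<M$, $n=\lceil\ln(M/\xi)/(1-\gamma)\rceil\le H$ and $S\ge2H$. Before each episode the designer announces a rule that replaces each reward by a payment in $[-M,M]$. The payment may depend on everything observed so far, rewards included. For every such designer there is a task, and a learner that is always $\xi$-optimal for the episode's discounted payments, with*

$$\mathrm{Reg}\ \ge\ \tfrac1{100}\min\big\{K,\sqrt{SK/n}\big\}.$$

**Remark 2 (Potentials suffice).** Take $\xi=1/(HK)$ and $M\ge2$ polynomial in $SK$, and suppose $n\le H$. Then $\Xi\le3$, and Theorems 1 and 3 agree up to logarithms. In this regime PBRS$_1$ is nearly minimax among all bounded reward designs.

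**A learner that needs no knowledge.** In a *menu task*, leaving a state draws a reward and a nonempty set of successor states from an unknown law, and the agent picks one successor. This is a task of the Setup whose actions are the rules for picking from each set. At $\gamma=0$, picking the successor of highest potential is exactly optimal. Theorem 1 therefore gives the following.

**Corollary 1 (Menu tasks).** *In a menu task of the Setup, run the rule with $\gamma=0$ and always pick the successor of highest potential. Then $\mathrm{Reg}\le64\sqrt{SKL^3}$.*

**Remark 3 (Ordinary reinforcement learning).** An MDP with $S_0$ states, $A$ actions, $H$ steps and rewards in $[0,1]$ is a menu task on its $S=S_0AH$ state–action–step triples. Dividing the rewards by $H$, we obtain expected regret at most $64\sqrt{H^3S_0AKL^3}$ for every $K$. This rate is due to Zhang et al. (2024), who prove it with high probability. It follows here from one endpoint of Theorem 1. The menu task has $A^{S_0}$ actions, so independence of the action count is essential.

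## 4 Discussion

**What the discount costs.** In the units of §3, learning a task from scratch costs $\sqrt{SAK}$. Correcting a learner that solves its discounted problem costs $\sqrt{(1-\gamma)SK}$ on long tasks. The learner handles the actions and everything within its effective horizon. The hard tasks show what is left for the designer: their mean rewards differ by PBRS terms, which is exactly the kind of difference that the learner's choices cannot reveal.

**Limitations.** *The learner is idealised.* Outside Corollary 1, it must satisfy (1) after every change of potential, and the samples or computation it uses for that are not counted. The lower bounds do not cover a designer who can read the learner's exact values. The upper bound is in expectation and needs $\gamma$, the envelope and the slacks. It counts states together with their step counter, and we do not claim that it is tight for time-homogeneous dynamics. We do not treat function approximation and report no experiments.

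## 5 Conclusion

PBRS$_1$ does not need to be handed the optimal value function. In time-limited tabular tasks with known reward bounds, a designer can learn a potential from the episodes of a discounted optimiser and reach the undiscounted optimum at a nearly minimax rate. No other additive shaping improves that rate by more than logarithms, and PBRS cannot guarantee sublinear regret.

## A Proofs

### A.1 The real episode and the fictitious chain

A chain started at $s$ has $|Z|\le m(s)$. Hence $|\Phi_k|\le m$ and $|D_k|\le2$. Fix an episode and define

$$X_t=\sum_{i<t}r_i+\Phi_k(s_t),\qquad Y_t=X_t+G_t,\qquad G_T=0.$$

The envelope gives $|X_t|\le1$, so $w_t=1+\lambda X_t\in[3/4,5/4]$.

**Lemma 1 (The real episode).** *On every trajectory, $|Y_t|\le1$, $|G_t|\le2$, and*

$$\beta\sum_{t=1}^{T-1}G_t=R-G_0,\qquad|R-G_0|\le2\beta\ell,\qquad\beta\sum_{t=1}^{T-1}(Y_t^2-X_t^2)\le\beta\ell.$$

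*Proof.* From $G_{t-1}=X_t-X_{t-1}+\gamma G_t$ we get $Y_{t-1}=\beta X_t+\gamma Y_t$. Also $Y_T=Y_{T-1}=R$ and $Y_0=G_0$. Backward induction gives $|Y_t|\le1$, and so $|G_t|\le2$.

Since $\beta G_t=Y_t-Y_{t-1}$, the first sum telescopes to $R-G_0$. Its absolute value is at most $2$ and at most $2\beta H$.

By convexity, $Y_{t-1}^2\le\beta X_t^2+\gamma Y_t^2$, that is, $\beta(Y_t^2-X_t^2)\le Y_t^2-Y_{t-1}^2$. The last sum is therefore at most $1$. It is also at most $\beta H$, term by term. ∎

Let $g(s)=\sum_o\theta_k(o|s)D_k(s,o)$.

**Lemma 2 (The fictitious chain).**

*(a) Every $x\in\mathcal P$ has $|\langle x,D_k\rangle|\le2\beta\ell$.*

*(b) $\sum_s\mu_k(s)g(s)\le\lambda\beta\ell/2$.*

*(c) $0\le g(s)\le2$, and for $|c|\le\lambda$,*

$$\ln\sum_o\theta_k(o|s)e^{cD_k(s,o)}\le4\max\{c,0\}\,g(s).$$

*Proof.* Jumps increase the counter, so a flow is the occupancy measure of its chain started from $\iota$. The sum of $D_k$ along a path from $s$ is $Z-\Phi_k(s)$. Thus

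$$\langle x,D_k\rangle=\sum_s\iota(s)\big(\mathbb E^x_sZ-\Phi_k(s)\big),\qquad\sum_s\iota(s)\le\min\Big\{1,\sum_s\mu(s)\Big\}\le\beta\ell.$$

This proves (a). For $x=x_k$, Hoeffding's lemma for $Z\in[-1,1]$ gives $\mathbb E_s^{x_k}Z-\Phi_k(s)\le\lambda/2$, which proves (b).

For (c), call the left side $\varphi(c)$ and let $v=\sum_o\theta_k(o|s)D_k(s,o)^2$. The Markov property and Step 2 give $\varphi(-\lambda)=0$. Since $\varphi$ is convex and $\varphi(0)=0$, it is nonpositive on $[-\lambda,0]$.

For $|y|\le1$ we have $1+y+y^2/3\le e^y\le1+y+y^2$. The lower bound at $y=-\lambda D_k$ gives $1\ge1-\lambda g+\lambda^2v/3$, so $0\le\lambda v\le3g$. For $c\in[0,\lambda]$ the upper bound gives $\varphi(c)\le cg+c^2v\le4cg$. Finally, $g\le2$ because $|D_k|\le2$. ∎

### A.2 The regulariser

Let $B(x',x)=\Psi(x')-\Psi(x)-\langle\nabla\Psi(x),x'-x\rangle$ and $h(\rho)=\rho-1-\ln\rho$.

**Lemma 3 (Curvature).** *Let $x$ have positive entries and let $x'$ have positive masses. With $\rho_s=\mu'(s)/\mu(s)$,*

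$$B(x',x)\ \ge\ \sum_s\Big[h(\rho_s)+\tfrac12\rho_s\,\mathrm{KL}\big(\theta'(\cdot|s)\,\|\,\theta(\cdot|s)\big)\Big].$$

*Proof.* Fix a state and drop it from the notation. The derivative of $-\mathcal H(\theta)$ with respect to $x(o)$ is $(\ln\theta_o+\mathcal H(\theta))/\mu$. With $d=\mathcal H(\theta')-\mathcal H(\theta)$, the state therefore contributes exactly

$$9L^2h(\rho)+\rho\,\mathrm{KL}+(\rho-1)d.\tag{3}$$

We claim that $|d|\le\min\{L,\,2L\sqrt{\mathrm{KL}}\}$. The first bound holds because there are at most $2S$ jumps.

For the second, join $\sqrt\theta$ to $\sqrt{\theta'}$ by a unit-speed great-circle arc $q$ of length $\omega\le\pi/2$. Since $\sum_oq_o\dot q_o=0$, the derivative of $\mathcal H(q^2)$ along the arc is $-2\sum_o\dot q_o\,q_o\ln q_o^2$. The function $\ln^2$ is concave on $[e,\infty)$, so Jensen's inequality gives

$$\sum_oq_o^2\ln^2(q_o^2)\le\sum_oq_o^2\ln^2(e/q_o^2)\le\ln^2(2eS)\le L^2.$$

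By Cauchy–Schwarz, $|d|\le2L\omega$. Jensen's inequality also gives $\mathrm{KL}\ge-2\ln\sum_o\sqrt{\theta_o\theta'_o}=-2\ln\cos\omega\ge\omega^2$. This proves the claim.

We now use $h(\rho)\ge(\rho-1)^2/(2\max\{1,\rho\})$. If $\rho\ge1/2$, then

$$|(\rho-1)d|\le\tfrac12\rho\,\mathrm{KL}+2L^2\frac{(\rho-1)^2}{\rho}\le\tfrac12\rho\,\mathrm{KL}+8L^2h(\rho).$$

If $\rho<1/2$, then $h(\rho)\ge1/8$ and $|(\rho-1)d|\le L\le8L^2h(\rho)$. Insert either bound in (3) and use $L\ge1$. ∎

**The rule is well defined.** By Lemma 3, $\Psi$ is strictly convex on positive flows. The polytope $\mathcal P$ contains a positive flow: inject a small amount at every state and use uniform kernels. A maximiser in Step 1 exists, because $\mathcal P$ is compact and $\Psi\to\infty$ when a mass tends to zero.

The maximiser has no zero entry. Otherwise, moving a small fraction $\tau$ towards a positive flow would gain order $\tau\ln(1/\tau)$ in entropy and lose only $O(\tau)$.

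Finally, $1/\mu_k$ is bounded by a deterministic constant depending on $k$. Indeed, if $f_1,\dots,f_{k-1}$ are uniformly bounded on $\mathcal P$, comparing $x_k$ with $x_1$ bounds $\Psi(x_k)$. This bounds $1/\mu_k$ and hence $f_k$. All expectations below are therefore finite.

### A.3 One episode

**Lemma 4 (Stability).** *On every trajectory, and for every flow $x$ with positive masses,*

$$f_k(x)-\frac{B(x,x_k)}\eta\ \le\ R-G_0+\tfrac92\lambda\beta\ell+2\beta\sum_{t=1}^{T-1}\xi_t.$$

*Proof.* Fix $s$ and write $x(s,\cdot)=\rho\,\mu_k(s)\,\theta'$. If $s=s_t$, let $\nu=\beta w_t$ and $\hat G=G_t+\xi_t$. If $s$ is not visited, let $\nu=\hat G=0$. No state is visited twice. By (2) and Lemma 3, the contribution of $s$ to $\eta f_k(x)-B(x,x_k)$ is at most

$$\tfrac\rho2\Big[c\,\langle\theta',D_k(s,\cdot)\rangle-\mathrm{KL}\big(\theta'\,\|\,\theta_k(\cdot|s)\big)\Big]+\rho\,\eta\nu\hat G-h(\rho),\qquad c=2\eta(\mu_k(s)-\nu).$$

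Since $0\le\mu_k(s)\le\beta$ and $0\le\nu\le5\beta/4$, we have $|c|\le\lambda$ and $c\le2\eta\mu_k(s)$. By the Gibbs variational inequality and Lemma 2(c), the bracket is at most $\varphi(c)\le8\eta\mu_k(s)g(s)$. The contribution is thus at most

$$\rho(a+b)-h(\rho),\qquad a=4\eta\mu_k(s)g(s),\quad b=\eta\nu\hat G.$$

Here $0\le a\le\lambda\le1/4$ and $|b|\le\frac\lambda8\cdot\frac54\cdot4\le5/32$, so $|a+b|\le1/2$. Maximising over $\rho>0$ gives

$$-\ln(1-a-b)\le(a+b)+(a+b)^2\le2a+b+2b^2.$$

We divide by $\eta$ and sum over states. By Lemma 2(b), the terms $2a/\eta$ sum to at most $4\lambda\beta\ell$.

The terms with $b$ vanish at unvisited states. At $s_t$ we use $w_t^2\le2$, and then $(Y_t+\xi_t)^2\le Y_t^2+4\xi_t$:

$$\begin{aligned}\frac{b+2b^2}\eta&=\beta\Big[w_t\hat G+\tfrac\lambda4w_t^2\hat G^2\Big]\le\beta\Big[\hat G+\lambda X_t\hat G+\tfrac\lambda2\hat G^2\Big]\\&=\beta\Big[G_t+\xi_t+\tfrac\lambda2\big((Y_t+\xi_t)^2-X_t^2\big)\Big]\\&\le\beta\Big[G_t+2\xi_t+\tfrac\lambda2(Y_t^2-X_t^2)\Big].\end{aligned}$$

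By Lemma 1 these terms sum to at most $R-G_0+2\beta\sum_{t\ge1}\xi_t+\lambda\beta\ell/2$. ∎

### A.4 The comparison flow

**Lemma 5 (Comparison).** *There is a fixed $x^\circ\in\mathcal P$, with all masses at least $\beta/(SK)$, such that in every episode*

$$\mathbb Ef_k(x^\circ)\ \ge\ V_1^*(s_0)-\mathbb E[G_0+\xi_0]-4\beta\ell/K.$$

*Proof.* Let $\pi^*$ be a Markov policy that is optimal for the undiscounted return. We define a kernel $\theta^*(\cdot|s)$ as follows. Run $\pi^*$ from $s$, and mark each later intermediate state independently with probability $\beta$. Let $s'$ be the first marked state, or $\bot$ if there is none. The reward collected between $s$ and $s'$ is at most $m(s)-m(s')$ in absolute value. We can therefore draw a sign $u$ so that the conditional mean of $p(s,(s',u))$ equals that reward. Let $\theta^*(\cdot|s)$ be the law of $(s',u)$. It does not depend on the potential.

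Given the trajectory, its transition number $j=0,1,\dots$ lies before $s'$ with probability $\gamma^j$. PBRS$_1$ terms telescope, so

$$\sum_o\theta^*(o|s)D_k(s,o)=\tilde V_\gamma^{\pi^*}(s).\tag{4}$$

Let $x^*$ be the flow with kernel $\theta^*$ whose injection is the law of the first marked state in an episode from $s_0$. Its mass at $s$ is $\beta\Pr^{\pi^*}(s\text{ is visited})$, so $x^*\in\mathcal P$. Equation (4) and Lemma 1, applied to episodes of $\pi^*$, give

$$\langle x^*,D_k\rangle=\mathbb E^{\pi^*}\Big[\beta\sum_{t=1}^{T-1}G_t\Big]=V_1^*(s_0)-\tilde V^{\pi^*}_\gamma(s_0).\tag{5}$$

Let $x^\sharp$ be the flow with kernel $\theta^*$ and injection $\beta/S$ at every state. Its total injection is $\beta$, and its chain meets each counter at most once, so $x^\sharp\in\mathcal P$. Put

$$x^\circ=(1-1/K)\,x^*+x^\sharp/K.$$

This flow has kernel $\theta^*$ and masses $\mu^\circ\ge\beta/(SK)$. By (2) and (4),

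$$f_k(x^\circ)=\langle x^\circ,D_k\rangle+\beta\sum_{t=1}^{T-1}\frac{w_t\,\mu^\circ(s_t)}{\mu_k(s_t)}\big[G_t+\xi_t-\tilde V^{\pi^*}_\gamma(s_t)\big].$$

The factor before each bracket is nonnegative. It is determined on arrival at $s_t$, as is the event $t<T$. By (1) and $\tilde V^*_\gamma\ge\tilde V^{\pi^*}_\gamma$, the sum has nonnegative expectation.

By Lemma 2(a), $\langle x^\circ,D_k\rangle\ge\langle x^*,D_k\rangle-4\beta\ell/K$. The claim follows from (5) and from (1) at $t=0$. ∎

### A.5 Proof of Theorem 1

Let $J_k=\sum_{j<k}f_j-\Psi/\eta$. First-order optimality of $x_k$ gives $J_k(x)\le J_k(x_k)-B(x,x_k)/\eta$ for every $x\in\mathcal P$ with positive masses. Hence

$$\max_{\mathcal P}J_{k+1}\le\max_{\mathcal P}J_k+\sup_x\big[f_k(x)-B(x,x_k)/\eta\big].$$

Summing over $k$ and evaluating $J_{K+1}$ at $x^\circ$,

$$\sum_kf_k(x^\circ)\le\frac{\Psi(x^\circ)-\min_{\mathcal P}\Psi}\eta+\sum_k\sup_x\big[f_k(x)-B(x,x_k)/\eta\big].$$

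Masses in $\mathcal P$ are at most $\beta$, those of $x^\circ$ are at least $\beta/(SK)$, and entropies lie in $[0,L]$. Therefore

$$\Psi(x^\circ)-\min_{\mathcal P}\Psi\le S\big(9L^2\ln(SK)+L\big)\le9SL^3.$$

Take expectations, and apply Lemma 5 on the left and Lemma 4 on the right. The terms $G_0$ cancel, which leaves

$$\mathrm{Reg}\le\frac{72\beta SL^3}\lambda+\tfrac92\lambda\beta\ell K+4\beta\ell+\Xi.\tag{6}$$

There is also a direct bound. By (5), Lemma 2(a) and (1), $V_1^*(s_0)\le\mathbb E[G_0+\xi_0]+2\beta\ell$. By Lemma 1, $G_0\le R+2\beta\ell$. So

$$\mathrm{Reg}\le4\beta\ell K+\Xi.\tag{7}$$

If $\ell K\ge256SL^3$, then $\lambda=4\sqrt{SL^3/(\ell K)}$. Since $\ell\le S$, (6) is then at most $40\beta\sqrt{S\ell KL^3}+\Xi$. Otherwise $4\ell K\le64\sqrt{S\ell KL^3}$, and (7) gives the claim. ∎

### A.6 Proofs of Theorems 2 and 3

**The corridor tasks.** Fix an integer $1\le n\le H$ and a number $\zeta\in[0,1]$. Let $N=\lfloor S/n\rfloor$, so that $N\ge2$ and $N\ge S/(2n)$. At $s_0$ the learner chooses one of $N$ corridors, each with $n$ states and no further choices. Any remaining states are unreachable.

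Entering corridor $j$ pays $\frac12\mathrm{Ber}(a_j)$. Leaving it for $\bot$, at time $n$, pays an independent $\frac12\mathrm{Ber}(b_j)$. All other rewards are zero, so $m=1/2$ on $\mathcal S$ is an envelope. In task $0$, all $a_j$ and $b_j$ equal $1/2$. Task $i\ge1$ differs only in

$$a_i=\tfrac12-\zeta\Delta,\qquad b_i=\tfrac12+\Delta,\qquad\Delta=\tfrac18\min\{1,\sqrt{N/K}\}.$$

Suppose that the learner's response to the designer's announcement is the same function in all these tasks. We claim that some task then has

$$\mathrm{Reg}\ge\frac{1-\zeta}{64}\min\{K,\sqrt{NK}\}.\tag{8}$$

Let $K_i$ count the episodes spent in corridor $i$. For $|\delta|\le1/4$,

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\delta)\big)=-\tfrac12\ln(1-4\delta^2)\le4\delta^2.$$

By the chain rule, the divergence between the laws of the whole interaction in tasks $0$ and $i$ is at most $8\Delta^2\,\mathbb E_0K_i$. Pinsker's inequality gives $\mathbb E_iK_i\le\mathbb E_0K_i+2K\Delta\sqrt{\mathbb E_0K_i}$. Averaging over $i$,

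$$\frac1N\sum_i\mathbb E_iK_i\le\frac KN+2K\Delta\sqrt{K/N}\le\frac{3K}4.$$

In task $i$, each episode outside corridor $i$ loses $(1-\zeta)\Delta/2$ in expectation. This proves (8).

**Proof of Theorem 2.** Take $n=\lfloor\ell\rfloor\ge\ell/2$ and $\zeta=\gamma^n$. The discounted reward $\frac12(a_j+\gamma^nb_j)$ is then the same for every corridor in every task. An additive shaping term contributes an amount that does not depend on the task. The exact learner that picks the optimal corridor of lowest index therefore responds identically in all tasks, and (8) applies.

Since $\beta n\le1$, we have $1-\gamma^n\ge1-e^{-\beta n}\ge\beta n/2\ge\beta\ell/4$. Also $N\ge S/(2\ell)$. The first claim follows because $256\sqrt2<400$.

Under PBRS the discounted shaping terms sum to zero along every corridor, so this learner always takes corridor 1. In task 2 with $\Delta=1/4$, its regret is $K(1-\gamma^n)/8\ge\beta\ell K/32$. ∎

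**Proof of Theorem 3.** Take the stated $n$ and $\zeta=0$. Given the announced payment rule, let the learner pick the corridor of lowest index among those that would be optimal in task $0$.

Passing to task $i$ changes only the law of the last payment in corridor $i$. That corridor's discounted value changes by at most $2M\Delta\gamma^n\le\xi$, because $\gamma^n\le e^{-\beta n}\le\xi/M$. The learner is therefore $\xi$-optimal in every task, and its response does not depend on the task. Now (8), $N\ge S/(2n)$ and $64\sqrt2<100$ give the claim. ∎
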